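# On high-dimensional imputation for distribution functions in survey sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imputed survey files are used to estimate distribution functions and quantiles as well as means. Suppose that the number of predictors in a correctly specified linear imputation model is a fixed fraction $\kappa$ of the expected number of respondents. The imputed mean is then still root-$n$ consistent. We show that the distribution function behaves very differently, and we determine its minimax rate when the data are missing at random and the density of the predictors is within a constant factor of a normal density. With normal errors, the rate is $n^{-1/2}$ if $\kappa\le 1/2$ and $n^{-(1-\kappa)/(2\kappa)}/\log n$ if $\kappa>1/2$. For a general known error density, a polynomial rate is possible if and only if its characteristic function has Gaussian decay. For an unknown error density of smoothness $s$, the rate is $(\log n)^{-(s+1)/2}$ for every $\kappa>0$. For normal errors and $\kappa<1/2$, we propose a leverage-adjusted random imputation procedure, prove a central limit theorem, and give a consistent variance estimator.

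**Key words:** Deconvolution; Item nonresponse; Leverage; Minimax rate; Random regression imputation; Variance estimation.

## 1 Introduction

Users of an imputed file compute medians and proportions below a threshold, in addition to totals. For this reason, a random residual is often added to each predicted value. With a fixed number of predictors, such procedures estimate the distribution function consistently (Chen et al., 2000; Chauvet et al., 2011), and the root-$n$ rate can be reached without knowing the error distribution (Müller, 2009).

Less is known when the number of predictors $p$ is comparable to the sample size $n$. Eustache et al. (2025) showed that Taylor and jackknife variance estimators are then biased, for both the generalized regression estimator and the imputed mean, and proposed adjustments; see also Bouhadra and Dagdoug (2026). Means with missing outcomes are studied in this regime by Celentano and Wainwright (2023) and Jiang et al. (2025). Under a linear model with fewer predictors than respondents, the imputed mean remains sound, and only its standard error needs repair.

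We ask whether the same is true of the rest of the distribution. Our starting point is the sum of the leverages of the nonrespondents, which appears in Result 5.1 and Remark 5.1 of Eustache et al. (2025). It measures the estimation noise carried by the imputed values. This noise averages out in a mean, but it has to be deconvolved in a distribution function.

We make three contributions. (i) For normal errors, we find the minimax rate, up to constant factors, for every $\kappa\in(0,1)$. Root-$n$ estimation is possible exactly when there are at least two respondents per predictor. (ii) We characterize the error distributions that allow a polynomial rate. Uniform, Laplace, logistic and Student errors are all excluded, however small $\kappa$ is and even if the error distribution is known. (iii) Below the threshold in (i), we construct a single imputed file that gives valid confidence intervals. The lower bounds in (i) and (ii) apply to every estimator, whether it uses imputation, reweighting or both.

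Several ingredients come from earlier work. O'Reilly (1975) related leverages not exceeding one to unbiased estimation of a conditional distribution function in normal regression. Our rate-optimal estimators use deconvolution kernels (Stefanski and Carroll, 1990). Rates of a similar form are familiar in univariate deconvolution (Fan, 1991; Butucea and Comte, 2009), and El Karoui and Purdom (2018) proposed to deconvolve high-dimensional residuals. The closest minimax results we know of are those of Koltchinskii and Zhilova (2021) for smooth functions of a normal mean and of Yan et al. (2026) for averages of a function of the regression coefficients. These results do not give our lower bounds. Here the predictors are observed without error, the regression means lie in a known subspace, and the respondents' outcomes have almost the target distribution. Our construction hides an oscillation in one direction of a normal distribution, a device used by Diakonikolas et al. (2017), and ties that direction to the outcome model, in the spirit of Robins and Ritov (1997).

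Let $U=\{1,\dots,N\}$ be a finite population. The parameter of interest is

$$F_N(t):=\frac1N\sum_{k\in U}\mathbb 1(y_k\le t).$$

A sample $S$ of size $n$ is selected by simple random sampling without replacement, with $n/N\to0$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product of matrices.

## 2 Linear prediction under item nonresponse

### 2.1 The imputation model

Let $R_k$ be the response indicator of unit $k$. Let $S_r$ and $S_m$ be the sets of respondents and nonrespondents, of sizes $n_r$ and $n_m$. We observe $(\mathbf x_k,R_k)$ for $k\in S$ and $y_k$ for $k\in S_r$, where $\mathbf x_k=(1,\mathbf z_k^\top)^\top$. Fix $\rho,\kappa\in(0,1)$ and $L>1$, and put $p:=\lfloor\kappa\rho n\rfloor$ and $d:=p-1$. We use the following conditions.

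**(H1)** The triples $(\mathbf x_k,y_k,R_k)$, $k\in U$, are independent and identically distributed, $\mathbb P(R_k=1)=\rho$, and

$$y_k=\mathbf x_k^\top\boldsymbol\beta+\epsilon_k,\qquad\boldsymbol\beta\in\mathbb R^p.\tag{1}$$

The error $\epsilon_k$ is independent of $(\mathbf x_k,R_k)$ and has a density $f$ with mean zero and variance $\sigma^2$.

**(H2)** There is a nondegenerate normal distribution $G$ on $\mathbb R^d$ such that the distributions of $\mathbf z_k$ given $R_k=0$ and given $R_k=1$ both have densities with respect to $G$ lying between $1/L$ and $L$.

The data are thus missing at random, with response probabilities of at least $\rho/L^2$. The mean and covariance matrix of $G$ are unknown and unrestricted. When $L$ is close to one, the predictors are nearly normal and the response probabilities are nearly constant.

Let $F(t):=\mathbb P(y_k\le t)$. For a family $\mathcal F$ of error densities, the minimax risk is

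$$\mathcal R_n(\mathcal F):=\inf_{\widehat F}\ \sup_{P}\ \sup_{t\in\mathbb R}\ \mathbb E_P\big|\widehat F(t)-F(t)\big|,\tag{2}$$

where $P$ ranges over the distributions satisfying (H1) and (H2) with $f\in\mathcal F$. Since $\mathbb E|F_N(t)-F(t)|\le N^{-1/2}$, replacing $F$ by $F_N$ changes (2) by $o(n^{-1/2})$.

### 2.2 Predictions and leverages

Let $\boldsymbol X_S$ be the design matrix of the sample, and let $\boldsymbol X_R$ and $\boldsymbol y_R$ be the design matrix and outcome vector of the respondents. Put $\boldsymbol A:=\boldsymbol X_R^\top\boldsymbol X_R$ and $\nu:=n_r-p$. For $k,\ell\in S$, define

$$\theta_k:=\mathbf x_k^\top\boldsymbol\beta,\qquad\widehat\theta_k:=\mathbf x_k^\top\boldsymbol A^{-1}\boldsymbol X_R^\top\boldsymbol y_R,\qquad h_{k\ell}:=\mathbf x_k^\top\boldsymbol A^{-1}\mathbf x_\ell,\qquad\widehat\sigma^2:=\frac1\nu\sum_{k\in S_r}(y_k-\widehat\theta_k)^2.$$

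Estimators are set to zero when they are undefined. Given the predictors and the response indicators, $(\widehat\theta_k)_{k\in S}$ has covariance matrix $\sigma^2\boldsymbol H$, where $\boldsymbol H:=(h_{k\ell})$. Lemma 1 in Appendix B shows that, with probability tending to one, $\|\boldsymbol H\|$ is bounded and, uniformly in $k$,

$$h_{kk}\to\kappa\quad(k\in S_r),\qquad h_{kk}\to h_*:=\frac{\kappa}{1-\kappa}\quad(k\in S_m).\tag{3}$$

The bound on $\|\boldsymbol H\|$ makes the imputed mean root-$n$ consistent for every $\kappa<1$.

## 3 Behavior of some commonly used imputation procedures

Given imputed values $y_k^*$, let $\widetilde y_k:=R_ky_k+(1-R_k)y_k^*$ and $\widehat F_I(t):=n^{-1}\sum_{k\in S}\mathbb 1(\widetilde y_k\le t)$. Table 1 lists four customary procedures. The last is a posterior predictive draw under the prior proportional to $\sigma^{-2}$, as used in multiple imputation (Rubin, 1987).

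| Procedure | $y_k^*-\widehat\theta_k$ | $\lambda$ |
|---|---|---|
| Deterministic | $0$ | $\kappa/(1-\kappa)$ |
| Donor residual | $y_j-\widehat\theta_j$, with $j$ uniform on $S_r$ | $1+\kappa^2/(1-\kappa)$ |
| Normal residual | $\widehat\sigma\times\mathcal N(0,1)$ | $1/(1-\kappa)$ |
| Posterior predictive | $\widehat\sigma\sqrt{1+h_{kk}}\times t_\nu$ | $(1+\kappa)/(1-\kappa)$ |

Table 1: Limiting variance $\lambda$ of $(y_k^*-\theta_k)/\sigma$.

**Proposition 3.1.** *Assume (H1), (H2) and normal errors. For each procedure in Table 1, uniformly in $t$,*

$$\mathbb E\widehat F_I(t)-F(t)=(1-\rho)\,\mathbb E\left[\Phi\Big(\frac{t-\theta_1}{\sigma\sqrt\lambda}\Big)-\Phi\Big(\frac{t-\theta_1}{\sigma}\Big)\,\Big|\,R_1=0\right]+o(1).\tag{4}$$

*Proof.* See Appendix A.1. ■

The three random procedures have $\lambda>1$. They are therefore inconsistent in general, as the case $\boldsymbol\beta=\mathbf 0$, $t=\sigma$ shows, and averaging over repeated imputations leaves (4) unchanged. For $\kappa<1/2$, the table suggests adding less noise. For $\kappa>1/2$, the predicted values are too dispersed before any noise is added.

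## 4 Minimax rates: Normal errors

Let $\mathcal F_{\rm nor}$ be the family of all centered normal densities, and define

$$r_n:=\begin{cases}n^{-1/2},&0<\kappa\le1/2,\\[2pt] n^{-(1-\kappa)/(2\kappa)}/\log n,&1/2<\kappa<1.\end{cases}\tag{5}$$

With $\Omega^2:=\log n/\max(1,h_*)$, let $\widehat F_{\rm dec}(t)$ be the truncation to $[0,1]$ of

$$\frac1n\sum_{k\in S_r}\mathbb 1(y_k\le t)+\frac1n\sum_{k\in S_m}g_k\Big(\frac{t-\widehat\theta_k}{\widehat\sigma}\Big),\qquad g_k(u):=\frac12+\frac1\pi\int_0^\Omega\frac{\sin\omega u}{\omega}\,e^{-(1-h_{kk})\omega^2/2}\,d\omega.\tag{6}$$

**Result 4.1.** *For all $\rho,\kappa\in(0,1)$ and $L>1$, there are constants $c,C>0$ such that, for all large $n$,*

$$c\,r_n\le\mathcal R_n(\mathcal F_{\rm nor})\le C\,r_n.$$

*The upper bound is attained by $\widehat F_{\rm dec}$. The lower bound holds for the single parameter $F(0)$, even if it is known that $\sigma=1$ and that $G$ is standard normal.*

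*Proof.* See Appendix A.2. ■

The lower bound compares two distributions, defined for $\mathbf b\in\mathbb R^d$. Under both, $y=\mathbf z^\top\mathbf b+\epsilon$ and the predictors of the respondents are standard normal. Under $P_{\mathbf b,0}$, so are those of the nonrespondents. Under $P_{\mathbf b,1}$, the predictors of the nonrespondents have density

$$1+\eta\sin(\omega\,\mathbf z^\top\mathbf b)\tag{7}$$

with respect to the standard normal distribution. Both satisfy (H2) if $0<\eta\le1-1/L$. The oscillation moves $F(0)$. However, the respondents reveal $\mathbf b$ only up to a squared error of about $h_*$, which is too imprecise to detect the oscillation once $\omega^2$ reaches about $\log n/h_*$.

**Remark 4.1.** If the response probabilities were known, inverse probability weighting would give the rate $n^{-1/2}$ for every $\kappa$. Knowing them up to an arbitrarily small fixed error is not enough. For $\kappa>1/2$, the lower bound also applies to the median, since in the proof the median is zero under $P_{\mathbf b,0}$ and the density of $y$ is bounded by one.

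The sharp bound uses a strong regression signal. The loss of the root-$n$ rate also occurs with a weak one.

**Proposition 4.1.** *Let $R_0^2\in(0,1)$, and restrict (2) to distributions with normal errors and $\mathbb V(\theta_k)/\mathbb V(y_k)\le R_0^2$. If $\kappa>1/(1+R_0^2)$, the minimax risk is at least $n^{-1/2+\delta}$ for some $\delta>0$ and all large $n$.*

*Proof.* See Appendix A.3. ■

For instance, the imputation experiments of Eustache et al. (2025) use a coefficient of determination near $0.6$ and values of $\kappa$ up to $0.69$. For $R_0^2=0.6$, Proposition 4.1 applies to every $\kappa>0.625$.

## 5 Minimax rates: General errors

We first suppose that the imputer knows $f$. Let $\psi(\omega):=\mathbb Ee^{i\omega\epsilon_k}$.

**Result 5.1.** *Let $f$ be a bounded density with mean zero and finite fourth moment. Let $\rho,\kappa\in(0,1)$ and $L>1$.*

*i) There are $a,c>0$ such that, with $\omega_n:=a\sqrt{\log n}$ and $n$ large,*

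$$\mathcal R_n(\{f\})\ge c\sup_{\omega\ge\omega_n}\frac{|\psi(\omega)|^2}{\omega^2}.\tag{8}$$

*If $\psi$ is nonnegative, integrable and nonincreasing on $[0,\infty)$, then the minimax risk for $F(0)$ alone is at least $c\,\psi(\omega_n)/\omega_n$.*

*ii) Suppose that, for some $\gamma,C>0$,*

$$|\psi(\omega)|\le Ce^{-\gamma\omega^2/2},\qquad\omega\in\mathbb R.\tag{9}$$

*Then $\mathcal R_n(\{f\})=O(n^{-1/2})$ if $\kappa<\gamma/(\gamma+\sigma^2)$. Otherwise, $\mathcal R_n(\{f\})=O\{n^{-\gamma/(2\sigma^2h_*)}(\log n)^{3/2}\}$.*

**Corollary 5.1.** *For $f$ as in Result 5.1, the following statements are equivalent:*

*i) Condition (9) holds for some $\gamma,C>0$.*

*ii) $\mathcal R_n(\{f\})=O(n^{-1/2})$ for some $\kappa\in(0,1)$.*

*iii) $\mathcal R_n(\{f\})=O(n^{-\delta})$ for some $\kappa\in(0,1)$ and some $\delta>0$.*

*Proof.* See Appendix A.4 for both statements. ■

For every $\kappa>0$, the risk is thus at least of order $(\log n)^{-2}$ for uniform errors and $(\log n)^{-3/2}$ for Laplace errors. It is at least $\exp(-C\sqrt{\log n})$ for logistic errors and for Student errors with more than four degrees of freedom. Since $f$ is known, no improvement of the residuals can remove this obstruction.

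**Remark 5.1.** With logistic errors, the binary item $\mathbb 1(y_k>0)$ follows a logistic regression model and has mean $1-F(0)$. It is less informative than $y_k$. Hence the bound $\exp(-C\sqrt{\log n})$ also holds for a proportion under a correctly specified logistic imputation model.

We now let $f$ be unknown. For $s>0$, let $\mathcal F_{s,M}$ be the family of densities with mean zero whose fourth moment and Hölder norm of order $s$ are both at most $M$.

**Result 5.2.** *Let $\rho,\kappa\in(0,1)$, $L>1$ and $s>0$, and let $M$ exceed a constant depending only on $s$. There are $c,C>0$ such that, for all large $n$,*

$$c(\log n)^{-(s+1)/2}\le\mathcal R_n(\mathcal F_{s,M})\le C(\log n)^{-(s+1)/2}.$$

*The lower bound remains true if $f$ is revealed to the imputer.*

*Proof.* See Appendix A.5. ■

## 6 Leverage-adjusted imputation and variance estimation

We return to normal errors. Estimator (6) does not come from a completed file, but below the threshold one file is enough. Given the predictors and the response indicators, draw independent vectors $\mathbf u_k$, $k\in S_m$, uniformly from the unit sphere of $\ker\boldsymbol X_R^\top$ and independently of the outcomes. For $k\in S$, put $\delta_k:=\sqrt{\max(1-h_{kk},0)}$. The leverage-adjusted imputed values are

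$$y_k^*:=\widehat\theta_k+\delta_k\,\mathbf u_k^\top\boldsymbol y_R,\qquad k\in S_m.\tag{10}$$

We may write $\widetilde y_k=\mathbf a_k^\top\boldsymbol y_R$ for all $k\in S$. For a respondent, $\mathbf a_k$ is a coordinate vector. For a nonrespondent, $\mathbf a_k:=\boldsymbol X_R\boldsymbol A^{-1}\mathbf x_k+\delta_k\mathbf u_k$. The matrix $\boldsymbol K$ with entries $K_{k\ell}:=\mathbf a_k^\top\mathbf a_\ell$ is known to the imputer. Let $\mathcal G$ be generated by the sample, the predictors, the response indicators and the $\mathbf u_k$.

**Proposition 6.1.** *Assume (H1) with normal errors. Suppose that $\boldsymbol A$ is invertible, $\nu\ge1$, and $h_{kk}\le1$ for all $k\in S_m$. Given $\mathcal G$, the completed vector has distribution $\mathcal N(\boldsymbol X_S\boldsymbol\beta,\sigma^2\boldsymbol K)$, and $K_{kk}=1$. Hence, for any $\mathcal G$-measurable functions $m_k$ with $\mathbb E\{m_k(y_k)^2\mid\mathcal G\}<\infty$,*

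$$\mathbb E\Big\{\sum_{k\in S}m_k(\widetilde y_k)\,\Big|\,\mathcal G\Big\}=\mathbb E\Big\{\sum_{k\in S}m_k(y_k)\,\Big|\,\mathcal G\Big\},\qquad\mathbb V\Big\{\sum_{k\in S}m_k(\widetilde y_k)\,\Big|\,\mathcal G\Big\}\le\|\boldsymbol K\|\,\mathbb V\Big\{\sum_{k\in S}m_k(y_k)\,\Big|\,\mathcal G\Big\}.$$

*Proof.* See Appendix A.6. ■

This statement does not use (H2), and it holds under any non-informative design. The functions $m_k$ may contain survey weights and indicators of domains defined by the predictors. The leverage condition is necessary, because every unbiased estimator of $\theta_k$ has variance at least $\sigma^2h_{kk}$.

Let $\widehat F_{\rm lev}$ be the imputed estimator based on (10). For $k\in S$, define

$$\widehat\zeta_k:=\frac{t-\widehat\theta_k}{\widehat\sigma\delta_k},\qquad\widehat\alpha_k:=\frac{\varphi(\widehat\zeta_k)}{\delta_k},\qquad\widehat\alpha_k':=\frac{\varphi'(\widehat\zeta_k)}{\delta_k^2}.$$

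Our variance estimator is

$$\widehat V(t):=\frac{\widehat F_{\rm lev}(t)\{1-\widehat F_{\rm lev}(t)\}}{n}+\frac1{n^2}\sum_{k\ne\ell\in S}\Big\{K_{k\ell}\,\widehat\alpha_k\widehat\alpha_\ell+\Big(\frac{K_{k\ell}^2}2-K_{k\ell}h_{k\ell}\Big)\widehat\alpha_k'\widehat\alpha_\ell'\Big\}.\tag{11}$$

The first term treats the imputed values as observed. The terms in $K_{k\ell}$ and $K_{k\ell}^2$ account for their dependence. The term in $K_{k\ell}h_{k\ell}$ removes the bias caused by the correlation between predictions.

**Result 6.1.** *Let $\kappa<1/2$. Consider any sequence of distributions satisfying (H1) and (H2) with normal errors, and any $t=t_n$ such that $F(t)$ stays bounded away from $0$ and $1$. Then*

$$\frac{\widehat F_{\rm lev}(t)-F_N(t)}{\widehat V(t)^{1/2}}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$

*Moreover, $n\widehat V(t)=v_n+o_{\mathbb P}(1)$ for a deterministic sequence $v_n$ bounded away from zero and infinity. The same conclusions hold with $F$ in place of $F_N$.*

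*Proof.* See Appendix A.7. ■

Inverting this statistic in $t$ gives asymptotically exact confidence sets for the quantiles of $F$.

## 7 Final remarks

With proportionally many predictors, a correct linear imputation model gives root-$n$ inference for the mean, but it need not do so for the distribution function. Under normality the boundary is $\kappa=1/2$. If the error density does not satisfy (9), no positive $\kappa$ allows even a polynomial rate. An assumption as strong as (9) is therefore unavoidable for uniform root-$n$ inference of the kind given by Result 6.1.

Some questions remain open. We have not found the exact threshold for non-normal densities satisfying (9). Under a bound $R_0^2$, we have only placed the threshold between $1/2$ and $1/(1+R_0^2)$. The lower bounds concern predictors observed on the sample, and a large register or a correct parametric response model could change the rates. Finally, Result 6.1 is limited to equal probabilities and a negligible sampling fraction, and we have not studied its finite-sample accuracy by simulation.

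# Appendices

## A Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the fixed quantities in the statement being proved. The symbol $\mathbb E_m$ denotes expectation given the predictors and the response indicators. The event $\mathcal E$ is defined in Lemma 1.

All estimators of $F(t)$ are truncated to $[0,1]$, so $\mathcal E^c$ contributes $O(1/n)$ to the risk. Let $F_\epsilon$ be the distribution function of the errors, and put

$$F_m(t):=\frac1n\sum_{k\in S_m}F_\epsilon(t-\theta_k).$$

The quantity $n^{-1}\sum_{k\in S_r}\mathbb 1(y_k\le t)+F_m(t)$ is an average of independent variables in $[0,1]$ with mean $F(t)$. For the upper bounds, it therefore suffices to estimate $F_m(t)$ on $\mathcal E$.

### A.1 Proof of Proposition 3.1.

Condition on the predictors and the response indicators. Then $(\widehat\theta_k-\theta_k)/\sigma\sim\mathcal N(0,h_{kk})$ is independent of the residuals, and hence of $y_k^*-\widehat\theta_k$. By (3) and $\widehat\sigma^2/\sigma^2\sim\chi^2_\nu/\nu$, the variable $(y_k^*-\widehat\theta_k)/\sigma$ is asymptotically centered normal, with variance $0$, $1-\kappa$, $1$ and $1+h_*$ in the four cases. Thus the distribution function of $(y_k^*-\theta_k)/\sigma$ converges to that of $\mathcal N(0,\lambda)$, uniformly in its argument, in $k\in S_m$ and on $\mathcal E$. Averaging gives (4). ■

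### A.2 Proof of Result 4.1.

*Step 1: Upper bound.* Work on $\mathcal E$ and on the event $|\sigma^2/\widehat\sigma^2-1|\le1/\log n$, whose complement has probability $O(1/n)$ by a chi-square tail bound. Condition also on $\widehat\sigma$, which is independent of the predictions.

Put $\lambda_k:=1+h_{kk}(\sigma^2/\widehat\sigma^2-1)=1+O(1/\log n)$. Since $\widehat\theta_k\sim\mathcal N(\theta_k,\sigma^2h_{kk})$, the conditional mean of $g_k\{(t-\widehat\theta_k)/\widehat\sigma\}$ is

$$\frac12+\frac1\pi\int_0^\Omega\frac{\sin\{\omega(t-\theta_k)/\widehat\sigma\}}{\omega}e^{-\lambda_k\omega^2/2}d\omega=\Phi\Big(\frac{t-\theta_k}{\widehat\sigma\sqrt{\lambda_k}}\Big)+O\big(\Omega^{-2}e^{-\Omega^2/2}\big).$$

The remainder is $O(r_n)$. As $\sup_u|\Phi(au)-\Phi(u)|\le|\log a|$, the main term differs from $\Phi\{(t-\theta_k)/\sigma\}$ by at most $C|\widehat\sigma^2/\sigma^2-1|$, which has mean $O(n^{-1/2})$.

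For the variance, recall that the integrals of $\sin(\omega u)/\omega$ over intervals are uniformly bounded. If $h_*\le1$, the factor $e^{-(1-h_{kk})\omega^2/2}$ is monotone and bounded on $[0,\Omega]$, so the second mean value theorem gives $\sup|g_k|\le C$. If $h_*>1$, we use that argument on $[0,1]$ and obtain

$$\sup|g_k|\le C+C\int_1^\Omega e^{(h_*-1)\omega^2/2}\frac{d\omega}\omega\le C\,\Omega^{-2}e^{(h_*-1)\Omega^2/2}.$$

In both cases $\sup|g_k|\le C\sqrt n\,r_n$. The correlation matrix of $(\widehat\theta_k)_{k\in S_m}$ has norm at most $\|\boldsymbol H\|/\min_kh_{kk}\le C$. By Lemma 3 i), the second sum in (6), divided by $n$, has conditional variance $O(r_n^2)$. This proves the upper bound.

*Step 2: Lower bound for $\kappa\le1/2$.* Take zero slopes, $\sigma=1$, standard normal predictors independent of the response indicators, and an intercept equal to $0$ or $n^{-1/2}$. The Kullback–Leibler divergence between the two data distributions is at most $1/2$, and the two values of $F(0)$ differ by at least $cn^{-1/2}$. Le Cam's two-point argument applies.

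*Step 3: Lower bound for $\kappa>1/2$.* We apply Lemma 2 with $\sigma=1$, the prior $\mathbf b\sim\mathcal N(\mathbf 0,\tau^2\boldsymbol I/d)$, and $\tau^2=\log n$. Let $\boldsymbol Z$ be $\boldsymbol X_R$ without its first column. The posterior is normal with covariance matrix $\boldsymbol\Gamma=(\boldsymbol Z^\top\boldsymbol Z+d\tau^{-2}\boldsymbol I)^{-1}$.

The variable $W$ of Lemma 2 is then a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\boldsymbol\Gamma$. Lemma 1 of Laurent and Massart (2000) gives

$$\mathbb P(W\le\operatorname{tr}\boldsymbol\Gamma-x\mid\mathcal D)\le\exp\{-x^2/(4\operatorname{tr}\boldsymbol\Gamma^2)\},\qquad x>0.\tag{12}$$

By Lemma 1 and eigenvalue interlacing, with probability tending to one, $\|(\boldsymbol Z^\top\boldsymbol Z)^{-1}\|\le C/n$ and $\operatorname{tr}(\boldsymbol Z^\top\boldsymbol Z)^{-1}\ge h_*-Cn^{-1/3}$. It follows that $\operatorname{tr}\boldsymbol\Gamma^2\le C/n$ and

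$$\operatorname{tr}\boldsymbol\Gamma\ge\operatorname{tr}(\boldsymbol Z^\top\boldsymbol Z)^{-1}-d\tau^{-2}\operatorname{tr}(\boldsymbol Z^\top\boldsymbol Z)^{-2}\ge h_*-C/\log n=:v.$$

Thus condition (16) of Lemma 2 holds with a constant $c_0$. Take $\omega^2=\log n/v=\log n/h_*+O(1)$ and $B=\{\tau/2\le|\mathbf b|\le2\tau\}$, whose prior probability tends to one. We have $F(0)=1/2$ under $P_{\mathbf b,0}$. For $\mathbf b\in B$, restricting the integral (17) to $[\omega-1/\tau,\omega]$ shows that, under $P_{\mathbf b,1}$,

$$\frac12-F(0)\ge\frac{c\,e^{-\omega^2/2}}{\tau\omega}\ge\frac{c\,n^{-1/(2h_*)}}{\log n}=c\,r_n.$$

Lemma 2 completes the proof. ■

### A.3 Proof of Proposition 4.1.

We repeat Step 3 above with $\tau$ fixed. By the Marchenko–Pastur theorem, $\operatorname{tr}\boldsymbol\Gamma$ converges in probability to the positive root $v_\tau$ of

$$\frac v{\tau^2}+\frac{v}{\kappa(1+v)}=1.$$

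Define $\tau_0$ by $\tau_0^2/(1+\tau_0^2)=R_0^2$. At $(\tau,v)=(\tau_0,R_0^2)$, the left side is $1-R_0^2+R_0^2/\{\kappa(1+R_0^2)\}<1$. It is increasing in $v$, so we can fix $\tau<\tau_0$ and $v$ with $R_0^2<v<v_\tau$. Since $\|\boldsymbol\Gamma\|\le\tau^2/d$, inequality (12) gives (16).

Let $B=\{\tau/2\le|\mathbf b|\le\tau_0\}$. Under both distributions $\mathbb E\theta_k^2=|\mathbf b|^2$, so the restriction in the proposition holds on $B$. With $u_0:=\omega|\mathbf b|^2/(1+|\mathbf b|^2)\le R_0^2\omega$, we have

$$u^2+|\mathbf b|^2(u-\omega)^2=(1+|\mathbf b|^2)(u-u_0)^2+u_0\omega.$$

Restricting (17) to $[u_0,u_0+1]$ gives $1/2-F(0)\ge c\,e^{-R_0^2\omega^2/2}/\omega$. For $\omega^2=\log n/v$, this is of order $n^{-R_0^2/(2v)}/\sqrt{\log n}$, and $R_0^2/v<1$. ■

### A.4 Proof of Result 5.1 and Corollary 5.1.

*Statement i).* Take the prior $\Pi=\mathcal N(\mathbf 0,\boldsymbol I/d)$. We first verify (16). Let $q$ be the prior predictive density of $\boldsymbol y_R$ given $\boldsymbol X_R$ and the response indicators. The posterior has density at most $(\sup f)^{n_r}/q(\boldsymbol y_R)$ with respect to $\Pi$. Integrating $q$ over the first event below, and applying Markov's inequality to the second, gives

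$$\mathbb P\Big\{q(\boldsymbol y_R)<e^{-n}\prod_{k\in S_r}\varphi(y_k)\Big\}\le e^{-n},\qquad\mathbb P\Big\{\sum_{k\in S_r}y_k^2>8(1+\sigma^2)n\Big\}\le\frac18.$$

Hence, with probability at least $3/4$, the posterior is bounded by $e^{Cn}\Pi$.

The prior density is at most $(d/2\pi)^{d/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Every ball of radius $\sqrt{2v}$ therefore has posterior probability at most $e^{Cn}(2ev)^{d/2}$. This is at most $e^{-n}$ for a small constant $v$. Thus (16) holds with $c_0=1$, and we set $a:=v^{-1/2}$. Note that $a$ depends on $f$ only through upper bounds on $\sup f$ and $\sigma^2$.

Let $\omega\ge\omega_n$, $B=\{1/2\le|\mathbf b|\le2\}$ and $\vartheta:=\mathbb Ee^{i\omega y}$. For $j=0,1$,

$$\vartheta(P_{\mathbf b,j})=\psi(\omega)\Big\{e^{-\omega^2|\mathbf b|^2/2}+\frac{i\,j(1-\rho)\eta}{2}\big(1-e^{-2\omega^2|\mathbf b|^2}\big)\Big\}.$$

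The two sets of values are separated by $c|\psi(\omega)|$. By Lemma 2, every estimator of $\vartheta$ has maximal risk at least $c|\psi(\omega)|$ over these distributions.

On the other hand,

$$\vartheta=1+i\omega\int e^{i\omega t}\{\mathbb 1(t\ge0)-F(t)\}\,dt,$$

and $\mathbb Ey^2\le4+\sigma^2$ on $B$. Suppose that $\widehat F$ has maximal risk at most $r$ in (2). Substituting $\widehat F$ for $F$ and integrating over $[-T,T]$ estimates $\vartheta$ with risk at most $\omega(2Tr+C/T)$. Taking $T=r^{-1/2}$ gives $|\psi(\omega)|\le C\omega\sqrt r$, which is (8). The assertion about $F(0)$ follows from Lemma 2 with $\omega=\omega_n$, on restricting (17) to $[\omega_n-1,\omega_n]$.

*Statement ii).* The Fourier inversion formula reads

$$F_\epsilon(t-\theta)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\{e^{-i\omega t}e^{i\omega\theta}\psi(\omega)\}\frac{d\omega}\omega.\tag{13}$$

To estimate $F_m(t)$, replace $e^{i\omega\theta_k}$ by $\exp(i\omega\widehat\theta_k+\sigma^2h_{kk}\omega^2/2)$ and stop the integral at $\Omega$, where $\Omega^2=\log n/\max(\gamma,\sigma^2h_*)$. We have $\widehat\theta_k-\theta_k=\sum_{\ell\in S_r}h_{k\ell}\epsilon_\ell$ and $\sum_{\ell\in S_r}h_{k\ell}^2=h_{kk}$. Lemma 4 and the third-moment bound of Lemma 1 give, for $0\le\omega\le\Omega$,

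$$\mathbb E\Big[\mathbb 1_{\mathcal E}\Big|\frac1n\sum_{k\in S_m}\big(e^{i\omega\widehat\theta_k+\sigma^2h_{kk}\omega^2/2}-e^{i\omega\theta_k}\big)\Big|\Big]\le Cn^{-1/2}(\omega+\omega^3)e^{\sigma^2h_*\omega^2/2}.$$

The risk is therefore at most

$$Cn^{-1/2}\Big\{1+\int_0^\Omega(1+\omega^2)e^{(\sigma^2h_*-\gamma)\omega^2/2}d\omega\Big\}+Ce^{-\gamma\Omega^2/2}.$$

Both bounds follow, since $\kappa<\gamma/(\gamma+\sigma^2)$ is equivalent to $\sigma^2h_*<\gamma$.

*Corollary 5.1.* The implications i) $\Rightarrow$ ii) $\Rightarrow$ iii) are now immediate. Assume iii). For large $\omega$, apply (8) with $n=\lfloor e^{\omega^2/a^2}\rfloor$. This gives $|\psi(\omega)|\le C\omega e^{-\delta\omega^2/(2a^2)}$, so (9) holds for every $\gamma<\delta/a^2$. ■

### A.5 Proof of Result 5.2.

*Lower bound.* For $\omega\ge1$, consider the symmetric density

$$f_\omega(u):=\frac{\varphi(u)(1+\omega^{-s}\cos\omega u)}{1+\omega^{-s}e^{-\omega^2/2}}.$$

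It is bounded by one and has variance at most two. It belongs to $\mathcal F_{s,M}$ for all $\omega\ge1$ if $M$ is large enough. Hence the constant $a$ of Appendix A.4 can be chosen independently of $\omega$, and we may take $\omega=a\sqrt{\log n}$ in both $f_\omega$ and (7). The characteristic function of $f_\omega$ is integrable, and its value at $u$ is at least $\omega^{-s}e^{-(u-\omega)^2/2}/4$. For $1/2\le|\mathbf b|\le2$, formula (17) gives $1/2-F(0)\ge c\,\omega^{-s-1}$, and Lemma 2 applies.

*Upper bound.* Let $\chi$ be an even, infinitely differentiable function, supported in $[-1,1]$ and equal to one near zero. It is the Fourier transform of a rapidly decreasing kernel with integral one and vanishing moments of all positive orders. Inserting $\chi(\omega/\Omega)$ in (13) convolves $F_\epsilon$ with this kernel at bandwidth $1/\Omega$. By Taylor's formula, this changes $F_\epsilon$ by at most $C\Omega^{-s-1}$.

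It remains to estimate $m(\omega)\psi(\omega)$, where $m(\omega):=n^{-1}\sum_{k\in S_m}e^{i\omega\theta_k}$. Put

$$\widehat m(\omega):=\frac1n\sum_{k\in S_m}e^{i\omega\widehat\theta_k},\qquad\widehat\psi(\omega):=\frac1{n_r}\sum_{k\in S_r}\exp\Big(i\omega\frac{y_k-\widehat\theta_k}{1-h_{kk}}\Big).$$

For $k\in S_r$,

$$\frac{y_k-\widehat\theta_k}{1-h_{kk}}=\epsilon_k-\sum_{\ell\in S_r\setminus\{k\}}\frac{h_{k\ell}}{1-h_{kk}}\epsilon_\ell.$$

The sum is independent of $\epsilon_k$. On $\mathcal E$, its coefficients are $O(n^{-1/3})$, and their squares add up to $h_{kk}/(1-h_{kk})=h_*+O(n^{-1/3})$. Lemma 4 thus yields

$$\mathbb E_m\big|\widehat m-m\,e^{-\sigma^2h_*\omega^2/2}\big|+\mathbb E_m\big|\widehat\psi-\psi\,e^{-\sigma^2h_*\omega^2/2}\big|\le Cn^{-1/3}(\omega+\omega^3).$$

Let $\bar\sigma^2:=\min(\widehat\sigma^2,\sqrt M)$. The fourth-moment bound gives $\sigma^2\le\sqrt M$ and $\mathbb E_m|\bar\sigma^2-\sigma^2|\le Cn^{-1/2}$. Consequently,

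$$\mathbb E_m\big|\widehat m\,\widehat\psi\,e^{\bar\sigma^2h_*\omega^2}-m\psi\big|\le Cn^{-1/3}(\omega+\omega^3)e^{\sqrt Mh_*\omega^2}.$$

Use this estimator of $m\psi$ in the smoothed inversion formula, with $\Omega^2=\log n/(6\sqrt Mh_*)$. The risk for $F_m(t)$ is $O(\Omega^{-s-1}+n^{-1/6}\Omega^3)$. ■

### A.6 Proof of Proposition 6.1.

For every $k\in S$, we have $\boldsymbol X_R^\top\mathbf a_k=\mathbf x_k$, so $\widetilde y_k=\theta_k+\mathbf a_k^\top\boldsymbol\epsilon_R$, where $\boldsymbol\epsilon_R$ collects the respondents' errors. For $k\in S_m$, orthogonality gives $|\mathbf a_k|^2=h_{kk}+\delta_k^2=1$. This proves the distributional statement and the equality of the means. The variance bound is Lemma 3 i). ■

### A.7 Proof of Result 6.1.

Put $\zeta_k:=(t-\theta_k)/\sigma$, $\alpha_k:=\varphi(\zeta_k)$ and $\alpha_k':=\varphi'(\zeta_k)$. On $\mathcal E$, all the $\delta_k$ are bounded away from zero, because $\kappa<1/2$. For $k\neq\ell$,

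$$K_{k\ell}=\begin{cases}0,&k,\ell\in S_r,\\ h_{k\ell}+\delta_ku_{k\ell},&k\in S_m,\ \ell\in S_r,\\ h_{k\ell}+\delta_k\delta_\ell\,\mathbf u_k^\top\mathbf u_\ell,&k,\ell\in S_m.\end{cases}$$

The $\mathbf u_k$ are normalized standard normal vectors in a space of dimension $\nu\ge cn$. Normal tail bounds show that, given $\mathcal E$ and with probability $1-O(1/n)$,

$$\|\boldsymbol K\|\le C,\qquad\max_{k\ne\ell}|K_{k\ell}|\le Cn^{-1/3},\qquad\frac1n\sum_{k\ne\ell}\big(|K_{k\ell}|^3+|h_{k\ell}|^3\big)\le Cn^{-1/3}.\tag{14}$$

The last bound follows from the first two and their counterparts for $\boldsymbol H$.

*Step 1: The conditional variance.* Write $\sqrt n\{\widehat F_{\rm lev}(t)-F(t)\}=T_n+T_n'$, where

$$T_n:=\frac1{\sqrt n}\sum_{k\in S}\{\mathbb 1(\widetilde y_k\le t)-\Phi(\zeta_k)\},\qquad T_n':=\frac1{\sqrt n}\sum_{k\in S}\{\Phi(\zeta_k)-F(t)\}.$$

Let $\Psi_{k\ell}(r)$ be the standard bivariate normal distribution function with correlation $r$, evaluated at $(\zeta_k,\zeta_\ell)$. Differentiating once in $r$ amounts to differentiating once in each of $\zeta_k$ and $\zeta_\ell$. Thus $\Psi_{k\ell}'(0)=\alpha_k\alpha_\ell$, $\Psi_{k\ell}''(0)=\alpha_k'\alpha_\ell'$, and $|\Psi_{k\ell}'''(r)|\le C$ for $|r|\le1/2$. Proposition 6.1 and (14) give

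$$\mathbb V(T_n\mid\mathcal G)=\mathbb E[\Phi(\zeta_1)\{1-\Phi(\zeta_1)\}]+B_n+o_{\mathbb P}(1),\qquad B_n:=\frac1n\sum_{k\ne\ell}\Big(K_{k\ell}\alpha_k\alpha_\ell+\frac{K_{k\ell}^2}2\alpha_k'\alpha_\ell'\Big).\tag{15}$$

*Step 2: Concentration of $B_n$.* Call a sequence *asymptotically constant* if it differs by $o_{\mathbb P}(1)$ from a bounded deterministic sequence. We have

$$nB_n=Y_1^2+\tfrac12Y_2^2-\sum_k\big(\alpha_k^2+\tfrac12\alpha_k'^2\big),$$

where $Y_1:=|\sum_k\alpha_k\mathbf a_k|$ and $Y_2$ is the Frobenius norm of $\sum_k\alpha_k'\mathbf a_k\mathbf a_k^\top$.

Let $\mathbb E_u$ average over the $\mathbf u_k$ only. Each $Y_j$ is $2$-Lipschitz in each $\mathbf u_k$. The Poincaré inequality on a product of spheres bounds its variance over the $\mathbf u_k$ by $4n/(\nu-1)\le C$. Also, $\mathbb E_uY_j^2\le n\mathbb E_u\|\boldsymbol K\|\le Cn$, by (14) and $\|\boldsymbol K\|\le n$. Therefore $B_n=\mathbb E_uB_n+O_{\mathbb P}(n^{-1/2})$, where

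$$\mathbb E_uB_n=\frac1n\sum_{k\ne\ell}(1-R_kR_\ell)\Big\{h_{k\ell}\alpha_k\alpha_\ell+\frac12\Big(h_{k\ell}^2+\frac{\delta_k^2\delta_\ell^2}\nu\Big)\alpha_k'\alpha_\ell'\Big\}.$$

Add and subtract the diagonal terms. By (3) and $\nu/n\to\rho(1-\kappa)$, the diagonal terms and the terms containing $\nu$ are, up to $o_{\mathbb P}(1)$, polynomials in averages of bounded independent variables. The remaining terms are

$$J_1(\alpha)-J_1(R\alpha)+\tfrac12\{J_2(\alpha')-J_2(R\alpha')\},$$

in the notation of Lemma 5. Hence $B_n=\bar B_n+o_{\mathbb P}(1)$ for a bounded deterministic sequence $\bar B_n$.

*Step 3: Asymptotic normality.* Put $v_n:=F(t)\{1-F(t)\}+\bar B_n$. Apply Lemma 3 ii) to $T_n$ given $\mathcal G$. Its conditional variance is asymptotically constant by Step 2. The variable $T_n'$ is $\mathcal G$-measurable and is a normalized sum of bounded independent variables. It follows that

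$$\mathbb Ee^{ix(T_n+T_n')}-e^{-x^2v_n/2}\to0,\qquad x\in\mathbb R.$$

To bound $v_n$ from below, keep only degrees three and four in the expansion (18). By (14),

$$v_n\ge\mathbb V\{\Phi(\zeta_1)\}+\mathbb E\{c_3(\zeta_1)^2+c_4(\zeta_1)^2\}+o(1),$$

where $c_q(\zeta)=-\varphi(\zeta)\mathrm{He}_{q-1}(\zeta)/\sqrt{q!}$ are the Hermite coefficients of $\mathbb 1(\cdot\le\zeta)$. The function $c_3^2+c_4^2$ is continuous and positive, since $\mathrm{He}_2$ and $\mathrm{He}_3$ have no common zero. If $v_n\to0$ along a subsequence, then $|\zeta_1|\to\infty$ in probability and $\mathbb V\{\Phi(\zeta_1)\}\to0$. This forces $F(t)\{1-F(t)\}\to0$, a contradiction.

*Step 4: Consistency of $\widehat V$.* Let $\widetilde\zeta_k,\widetilde\alpha_k,\widetilde\alpha_k'$ be defined as $\widehat\zeta_k,\widehat\alpha_k,\widehat\alpha_k'$, with $\sigma$ in place of $\widehat\sigma$. The second term of $n\widehat V(t)$ is $n^{-1}$ times the sum of two quadratic forms, with matrices

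$$\boldsymbol K-\boldsymbol I\qquad\text{and}\qquad(\boldsymbol K-\boldsymbol I)\circ(\tfrac12\boldsymbol K-\boldsymbol H).$$

Both have bounded norm. Since $u\varphi'(u)$ and $u\varphi''(u)$ are bounded, replacing $\widehat\sigma$ by $\sigma$ changes this term by $O(|\log(\widehat\sigma/\sigma)|)=o_{\mathbb P}(1)$. Call the result $\widetilde B_n$.

As a function of the vector $\{(\widehat\theta_k-\theta_k)/\sigma\}_{k\in S}\sim\mathcal N(\mathbf 0,\boldsymbol H)$, the variable $\widetilde B_n$ has a gradient of norm $O(n^{-1/2})$. The Gaussian Poincaré inequality gives $\mathbb V(\widetilde B_n\mid\mathcal G)=O(1/n)$.

For $k\ne\ell$, the identity $h_{kk}+\delta_k^2=1$ gives $\mathbb E\{\Phi(\widetilde\zeta_k)\Phi(\widetilde\zeta_\ell)\mid\mathcal G\}=\Psi_{k\ell}(h_{k\ell})$. Differentiating in $\zeta_k$ and $\zeta_\ell$, we obtain

$$\mathbb E(\widetilde\alpha_k\widetilde\alpha_\ell\mid\mathcal G)=\Psi_{k\ell}'(h_{k\ell})=\alpha_k\alpha_\ell+h_{k\ell}\alpha_k'\alpha_\ell'+O(h_{k\ell}^2),$$

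$$\mathbb E(\widetilde\alpha_k'\widetilde\alpha_\ell'\mid\mathcal G)=\Psi_{k\ell}''(h_{k\ell})=\alpha_k'\alpha_\ell'+O(|h_{k\ell}|).$$

The terms $K_{k\ell}h_{k\ell}\alpha_k'\alpha_\ell'$ cancel, and (14) yields $\mathbb E(\widetilde B_n\mid\mathcal G)=B_n+O(n^{-1/3})$. By Step 3, $\widehat F_{\rm lev}(t)-F(t)=o_{\mathbb P}(1)$, so $n\widehat V(t)=v_n+o_{\mathbb P}(1)$. Finally, $\sqrt n\{F_N(t)-F(t)\}=o_{\mathbb P}(1)$, and Slutsky's lemma concludes the proof. ■

## B Technical lemmas

The predictions, residuals and leverages are unchanged by an invertible affine transformation of the $\mathbf z_k$. We therefore take $G$ to be standard normal.

**Lemma 1.** *Under (H1) and (H2), there is an event $\mathcal E$, determined by the predictors and the response indicators, with $\mathbb P(\mathcal E^c)\le C/n$. On $\mathcal E$, we have $|n_r-\rho n|\le n^{2/3}$, $\lambda_{\min}(\boldsymbol A)\ge cn$, $\|\boldsymbol H\|\le C$, and*

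$$|\operatorname{tr}\boldsymbol A^{-1}-h_*|+\max_{k\in S_m}|h_{kk}-h_*|+\max_{k\in S_r}|h_{kk}-\kappa|+\max_{k\ne\ell}|h_{k\ell}|\le Cn^{-1/3}.$$

*Moreover, $\mathbb E(\mathbb 1_{\mathcal E}|h_{k\ell}|^3)\le Cn^{-3/2}$ for $k\ne\ell$.*

*Proof.* The joint density of the sampled predictors is at most $L^n$ times the standard normal density. The tail bound for the norm of a normal matrix gives $\|\boldsymbol X_S\|\le C_1\sqrt n$ with probability at least $1-e^{-n}$, for $C_1$ large.

Let $\mathbf w$ be a unit vector. Under $G$, the variable $\mathbf x^\top\mathbf w$ is $\mathcal N(w_1,1-w_1^2)$, whose density on $[-1/2,1/2]$ is bounded by an absolute constant. Hence $\mathbb E[\exp\{-(\mathbf x^\top\mathbf w)^2/\varepsilon^2\}\mid R=1]\le C\varepsilon$ for $0<\varepsilon<1$. Given the response indicators, Markov's inequality yields

$$\mathbb P(|\boldsymbol X_R\mathbf w|\le2\varepsilon\sqrt n)\le e^{4n}(C\varepsilon)^{n_r}.$$

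Take a union bound over an $(\varepsilon/C_1)$-net of the unit sphere with at most $(3C_1/\varepsilon)^p$ points. Outside an event of exponentially small probability, $n_r-p\ge cn$. For a small fixed $\varepsilon$, we conclude that $\lambda_{\min}(\boldsymbol A)\ge\varepsilon^2n$ with probability $1-O(e^{-cn})$.

The same argument applies after deleting one unit. Let $\boldsymbol A_{(k)}:=\boldsymbol A-R_k\mathbf x_k\mathbf x_k^\top$ and

$$\mathcal E_k:=\{\lambda_{\min}(\boldsymbol A_{(k)})\ge cn,\ \|\boldsymbol X_{S\setminus\{k\}}\|\le C_1\sqrt n\}.$$

This event is independent of unit $k$ and has probability $1-O(e^{-cn})$. On $\bigcap_k\mathcal E_k$, we have $\|\boldsymbol H\|\le\|\boldsymbol X_S\|^2/\lambda_{\min}(\boldsymbol A)\le C$.

Put $q_k:=\mathbf x_k^\top\boldsymbol A_{(k)}^{-1}\mathbf x_k$. The Sherman–Morrison formula gives

$$h_{k\ell}=\frac{\mathbf x_k^\top\boldsymbol A_{(k)}^{-1}\mathbf x_\ell}{1+R_kq_k}.$$

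On $\mathcal E_k$, we have $\|\boldsymbol A_{(k)}^{-1}\|\le C/n$ and $|\boldsymbol A_{(k)}^{-1}\mathbf x_\ell|\le Cn^{-1/2}$ for $\ell\ne k$. Moment and tail bounds for linear and quadratic forms in a normal vector apply to $\mathbf z_k$, up to the factor $L$. They give the third-moment bound. They also show that each of $|h_{k\ell}|$ and $|q_k-\operatorname{tr}\boldsymbol A_{(k)}^{-1}|$ exceeds $n^{-1/3}$ with probability $O(e^{-cn^{1/3}})$.

Let $\mathcal E$ be the event that all the $\mathcal E_k$ occur, none of these exceedances occurs, and $|n_r-\rho n|\le n^{2/3}$. Put $T:=\operatorname{tr}\boldsymbol A^{-1}$. Since $|\operatorname{tr}\boldsymbol A_{(k)}^{-1}-T|\le C/n$, we have $q_k=T+O(n^{-1/3})$ for all $k$. The identity $\sum_{k\in S_r}h_{kk}=p$ then gives $T/(1+T)=\kappa+O(n^{-1/3})$, and the remaining assertions follow. ■

For the next lemma, let $\mathbf b$ have a prior $\Pi$. Let $\mathcal D$ consist of the response indicators and the respondents' data. The distribution of $(\mathbf b,\mathcal D)$ is the same under $P_{\mathbf b,0}$ and $P_{\mathbf b,1}$. Let $\mathbf b,\mathbf b'$ be independent draws from the posterior given $\mathcal D$, and put $W:=|\mathbf b-\mathbf b'|^2/2$.

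**Lemma 2.** *i) Suppose that, for some $v,c_0>0$ and with probability at least $3/4$,*

$$\mathbb P\{W\le(1-u)v\mid\mathcal D\}\le e^{-c_0nu^2},\qquad0<u\le1.\tag{16}$$

*There is $\eta\in(0,1-1/L]$, depending only on $c_0$ and $L$, for which the following holds whenever $\omega^2\ge\log n/v$. If $\Pi(B)\ge0.9$ and a real or complex parameter $\vartheta$ satisfies $|\vartheta(P_{\mathbf b,0})-\vartheta(P_{\mathbf b',1})|\ge\Delta$ for all $\mathbf b,\mathbf b'\in B$, then every estimator satisfies*

$$\sup_{\mathbf b\in B,\ j\in\{0,1\}}\mathbb E_{P_{\mathbf b,j}}|\widehat\vartheta-\vartheta|\ge\Delta/20.$$

*ii) If $\psi$ is real and integrable, then $F(0)=1/2$ under $P_{\mathbf b,0}$, whereas under $P_{\mathbf b,1}$,*

$$\frac12-F(0)=\frac{(1-\rho)\eta}{2\pi}\int_0^\infty\frac{\psi(u)}u\,e^{-|\mathbf b|^2(u-\omega)^2/2}\big(1-e^{-2|\mathbf b|^2u\omega}\big)\,du.\tag{17}$$

*Proof.* i) Let $Q_j$ be the distribution of the data under $P_{\mathbf b,j}$, averaged over $\Pi$. Given $\mathcal D$, the predictors of the nonrespondents are independent standard normal vectors under $Q_0$. The likelihood ratio of $Q_1$ to $Q_0$ is the posterior mean of $\prod_{k\in S_m}\{1+\eta\sin(\omega\mathbf z_k^\top\mathbf b)\}$. Each sine has mean zero under $Q_0$, and

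$$\mathbb E\{\sin(\omega\mathbf z^\top\mathbf b)\sin(\omega\mathbf z^\top\mathbf b')\}=\tfrac12\big(e^{-\omega^2W}-e^{-\omega^2|\mathbf b+\mathbf b'|^2/2}\big).$$

The conditional chi-square divergence therefore satisfies

$$1+\chi^2(\mathcal D)\le\mathbb E\{\exp(\eta^2ne^{-\omega^2W})\mid\mathcal D\}\le\mathbb E\{\exp(\eta^2n^\Lambda)\mid\mathcal D\},\qquad\Lambda:=\max(1-W/v,0).$$

If $\Lambda\le2/\log n$, then $n^\Lambda\le e^2$. On $[2/\log n,1]$, the function $\Lambda\mapsto n^\Lambda/\Lambda^2$ is increasing, and so it is at most $n$. Thus $n^\Lambda\le e^2+n\Lambda^2$. Under (16), $n\Lambda^2$ is stochastically dominated by an exponential variable with rate $c_0$. Hence

$$1+\chi^2(\mathcal D)\le\frac{\exp(e^2\eta^2)}{1-\eta^2/c_0}\le\frac54$$

for small $\eta$. The conditional total variation distance is then at most $1/4$, and the distance between $Q_0$ and $Q_1$ is at most $1/2$.

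Consider the test that selects the set of values $\{\vartheta(P_{\mathbf b,j}):\mathbf b\in B\}$ nearer to $\widehat\vartheta$. Its two error probabilities add up to at least $1/2$. They also add up to at most $0.2+2\sup\mathbb P(|\widehat\vartheta-\vartheta|\ge\Delta/2)$. The supremum is thus at least $0.15$, which proves the bound.

ii) The error is symmetric, so under $P_{\mathbf b,1}$,

$$\tfrac12-F(0)=(1-\rho)\eta\,\mathbb E\big[\sin(\omega\theta)\{F_\epsilon(\theta)-\tfrac12\}\big],\qquad\theta\sim\mathcal N(0,|\mathbf b|^2).$$

Insert $F_\epsilon(\theta)-1/2=\pi^{-1}\int_0^\infty\sin(u\theta)\psi(u)u^{-1}du$, and apply Fubini's theorem and the formula for a product of sines. ■

**Lemma 3.** *Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\boldsymbol K)$, where $\boldsymbol K$ is an $n\times n$ correlation matrix.*

*i) For square integrable functions $m_k$, we have $\mathbb V\{\sum_km_k(\xi_k)\}\le\|\boldsymbol K\|\sum_k\mathbb V\{m_k(\xi_k)\}$.*

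*ii) Let $T=n^{-1/2}\sum_k\{\mathbb 1(\xi_k\le\zeta_k)-\Phi(\zeta_k)\}$. For each $x$, we have $\mathbb Ee^{ixT}-e^{-x^2\mathbb V(T)/2}\to0$, uniformly over the real numbers $\zeta_k$ and over $\|\boldsymbol K\|\le C$.*

*Proof.* Let $c_{kq}$ be the coefficients of $m_k$ in the orthonormal Hermite basis. Then

$$\mathbb V\Big\{\sum_km_k(\xi_k)\Big\}=\sum_{q\ge1}\sum_{k,\ell}c_{kq}c_{\ell q}K_{k\ell}^q.\tag{18}$$

By Schur's product theorem, $\boldsymbol K^{\circ q}$ is positive semidefinite with norm at most $\|\boldsymbol K\|$. This gives i).

For ii), we use Theorem 6.3.1 of Nourdin and Peccati (2012). It states that a sequence of Wiener chaos expansions $\sum_{q\ge1}I_q(f_{n,q})$ converges to $\mathcal N(0,\sum_q\sigma_q^2)$ under three conditions:

- The variances of the components converge to summable limits $\sigma_q^2$.
- The variance of the components of degree above $Q$ tends to zero as $Q\to\infty$, uniformly in $n$.
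- The contractions $f_{n,q}\otimes_rf_{n,q}$ tend to zero for $1\le r<q$.

It suffices to consider subsequences along which the first condition holds, and these exist by i). The second follows from (18), because the indicators of half-lines form a relatively compact subset of $L^2(\varphi)$. For the third, write $K_{k\ell}=\mathbf a_k^\top\mathbf a_\ell$ with unit vectors $\mathbf a_k$, so that $f_{n,q}=(n\,q!)^{-1/2}\sum_kc_{kq}\mathbf a_k^{\otimes q}$. With $\boldsymbol D:=\operatorname{diag}(c_{kq})$, whose norm is at most one,

$$|f_{n,q}\otimes_rf_{n,q}|^2=\frac{\operatorname{tr}\{(\boldsymbol D\boldsymbol K^{\circ r}\boldsymbol D\boldsymbol K^{\circ(q-r)})^2\}}{(n\,q!)^2}\le\frac{\|\boldsymbol K\|^4}n.\qquad■$$

**Lemma 4.** *Let $\boldsymbol\epsilon$ have independent components with mean zero, variance $\sigma^2$ and bounded fourth moments, and let $\omega\ge0$.*

*i) For every vector $\mathbf w$, we have $|\mathbb Ee^{i\omega\mathbf w^\top\boldsymbol\epsilon}-e^{-\sigma^2\omega^2|\mathbf w|^2/2}|\le C\omega^3\sum_j|w_j|^3$.*

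*ii) Let $\boldsymbol B$ have at most $n$ rows and columns, with $\|\boldsymbol B\|\le C$, and let the $c_k$ be complex numbers with $|c_k|\le1$. Then $g(\boldsymbol\epsilon):=\sum_kc_ke^{i\omega(\boldsymbol B\boldsymbol\epsilon)_k}$ satisfies $\mathbb E|g-\mathbb Eg|^2\le Cn(\omega^2+\omega^4)$.*

*Proof.* Statement i) follows by comparing the two products factor by factor, using $|\mathbb Ee^{iu\epsilon_j}-e^{-\sigma^2u^2/2}|\le C|u|^3$.

For ii), note that $|\nabla g|^2\le Cn\omega^2$ and $|\partial_j^2g|\le\omega^2\sum_kB_{kj}^2\le C\omega^2$. Let $\boldsymbol\epsilon^{(j)}$ be $\boldsymbol\epsilon$ with its $j$th component set to zero. Then

$$|g(\boldsymbol\epsilon)-g(\boldsymbol\epsilon^{(j)})|\le|\epsilon_j|\,|\partial_jg(\boldsymbol\epsilon^{(j)})|+C\omega^2\epsilon_j^2,\qquad|\partial_jg(\boldsymbol\epsilon^{(j)})|\le|\partial_jg(\boldsymbol\epsilon)|+C\omega^2|\epsilon_j|.$$

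Since $\epsilon_j$ is independent of $\boldsymbol\epsilon^{(j)}$, we obtain $\mathbb E|g(\boldsymbol\epsilon)-g(\boldsymbol\epsilon^{(j)})|^2\le C\,\mathbb E|\partial_jg(\boldsymbol\epsilon)|^2+C\omega^4$. Sum over $j$ and apply the Efron–Stein inequality. ■

**Lemma 5.** *Assume (H1) and (H2). Let $w_k=w(\mathbf x_k,R_k)$, where $|w|\le1$ and $w$ may depend on $n$. For $q=1,2$, the sequence $J_q(w):=n^{-1}\sum_{k,\ell\in S}h_{k\ell}^qw_kw_\ell$ is asymptotically constant.*

*Proof.* Put $\mathbf t:=\sum_kw_k\mathbf x_k$ and $\boldsymbol M:=\sum_kw_k\mathbf x_k\mathbf x_k^\top$. Then $nJ_1=\mathbf t^\top\boldsymbol A^{-1}\mathbf t$ and $nJ_2=\operatorname{tr}\{(\boldsymbol A^{-1}\boldsymbol M)^2\}$. Let the subscript $(k)$ indicate that unit $k$ is deleted, and work on the event $\mathcal E_k$ from the proof of Lemma 1.

With $e_k:=\mathbf x_k^\top\boldsymbol A_{(k)}^{-1}\mathbf t_{(k)}$, the Sherman–Morrison formula gives

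$$n(J_1-J_{1(k)})=2w_ke_k+w_k^2q_k-R_k\frac{(e_k+w_kq_k)^2}{1+q_k}.$$

This has a bounded second moment, because $|\boldsymbol A_{(k)}^{-1}\mathbf t_{(k)}|\le C$ and $q_k\le C|\mathbf x_k|^2/n$.

The matrices $\boldsymbol A^{-1}\boldsymbol M$ and $\boldsymbol A_{(k)}^{-1}\boldsymbol M_{(k)}$ have norms at most $C(1+|\mathbf x_k|^2/n)$, and their difference has rank at most two. Hence $n|J_2-J_{2(k)}|\le C(1+|\mathbf x_k|^2/n)^2$, which also has a bounded second moment.

On $\mathcal E$, we have $|J_q|\le\|\boldsymbol H\|^q\le C_2$ for a constant $C_2$. Truncate $J_q$ and each $J_{q(k)}$ to $[-C_2,C_2]$, setting them to zero when they are undefined. By the Efron–Stein inequality, the truncated $J_q$ has variance at most $Cn(n^{-2}+e^{-cn})\to0$. It equals $J_q$ on $\mathcal E$, which proves the lemma. ■
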